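# How Far Apart Can the Queries of Gradient-free and Projection-free Methods Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order Frank-Wolfe methods of Huang, Tao and Chen (2020) reach Frank-Wolfe gap $\epsilon$ for an average of $n$ smooth nonconvex functions on $\mathbb R^d$. They evaluate each sampled function at points only $O(\epsilon/\sqrt d)$ apart. In this paper, we study how far this spacing can be enlarged. Call a method *$r$-spaced* if it never evaluates one component at two points closer than $r$. Normalize the smoothness, variance, diameter and range of the objective to one, and let $r\le1$ and $d\gtrsim\log(1/\epsilon)$.

With randomization, a spacing of order $\epsilon$ preserves the query complexity $O(d\min\{\sqrt n,\epsilon^{-1}\}\epsilon^{-2})$. Our main results concern a ratio $\kappa=r/\epsilon$ above a large constant, on the Euclidean ball. If $d\gtrsim\kappa^2\log\kappa$, the problem has a solvability threshold at $n\asymp d^2\kappa^6$, below which no number of exact function values suffices. Above the threshold, and for $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$, the optimal query complexity is $\Theta(d^2r^4\epsilon^{-6})$. The upper bounds are attained by projection-free methods on every convex set. Finally, for deterministic methods with $\mathrm{poly}(d)$ queries on the ball, the spacing $\epsilon/\sqrt d$ is optimal up to a factor $O(\sqrt{\log d})$.

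## 1. Introduction

We consider the constrained finite-sum problem

$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

together with its stochastic version, in which the average is an expectation. The set $\mathcal X\subset\mathbb R^d$ is convex and compact. The components $f_i$ are smooth, possibly nonconvex, and available only through their values.

Huang, Tao and Chen (2020) gave three Frank-Wolfe methods for this problem. The deterministic Acc-ZO-FW uses $O(dn\epsilon^{-2})$ values. The variance-reduced Acc-SZOFW uses $O(d\sqrt n\epsilon^{-2})$ values for finite sums, and both it and Acc-SZOFW\* use $O(d\epsilon^{-3})$ for expectations. All of these guarantees take a smoothing parameter of order $\epsilon/\sqrt d$ or smaller.

This requirement matters in their main application, the black-box attack, where $f_i(x)$ is a network's output on the $i$-th image perturbed by $x$. A stateful defense flags a query that is too close to an earlier one (Chen, Carlini and Wagner, 2020). An attack on a single image must then use wide finite differences. An attack on many images has a second option, which is to compare values obtained from *different* images. This leads to two questions. How wide can the spacing be at the original cost? How many components are needed to go wider?

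**Table 1.** Spacing and query complexity, with $\kappa=r/\epsilon$. Our rows are shown for $d\ge C\epsilon^{-2}\log(1/\epsilon)$, and those involving $\kappa$ for $C\le\kappa\le1/\epsilon$. Lower bounds are on the Euclidean ball. The last row assumes $\epsilon\le c$ and $\log N\le cd$.

| Method | Reference | Spacing | Queries |
|---|---|---|---|
| Acc-ZO-FW | Huang et al. | $O(\epsilon/\sqrt d)$ | $O(dn\epsilon^{-2})$ |
| Acc-SZOFW | Huang et al. | $O(\epsilon/\sqrt d)$ | $O(d\sqrt n\epsilon^{-2})$ or $O(d\epsilon^{-3})$ |
| Acc-SZOFW\* | Huang et al. | $O(\epsilon^2/\sqrt d)$ | $O(d\epsilon^{-3})$ |
| Rot-SZOFW | Theorem 1 | $\epsilon/74$ | $O(d\min\{\sqrt n,\epsilon^{-1}\}\epsilon^{-2})$ |
| Cyc-SZOFW, $n\ge Cd^2\kappa^6$ | Theorem 2 | $\kappa\epsilon$ | $O(d^2\kappa^4\epsilon^{-2})$ |
| Any method, $n\le cd^2\kappa^6$ | Theorem 3(a) | $\kappa\epsilon$ | impossible |
| Any method, any $n$ | Theorem 3(b) | $\kappa\epsilon$ | $\Omega(d^2\kappa^4\epsilon^{-2})$ |
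| Any deterministic method | Theorem 4 | must be $O(\epsilon\sqrt{\log N/d})$ | $N$ |

### Contributions

Under the dimension conditions in the abstract, and with all lower bounds on the ball, we prove the following.

1) A random rotation of the coordinate estimator enlarges the spacing by a factor of order $\sqrt d$ at the same query complexity.

2) Once $\kappa$ exceeds a constant, $\Theta(d^2\kappa^6)$ components are necessary and sufficient. In particular, $d^2$ components permit no better order of accuracy than one component.

3) When there are enough components, the query complexity is $\Theta(d^2\kappa^4\epsilon^{-2})$. Its dependence on $d$ therefore changes from linear to quadratic within a constant-factor range of $r$.

4) The $\sqrt d$ in the smoothing parameter of Acc-ZO-FW is forced by determinism, up to the square root of the logarithm of the query budget.

## 2. Related Works

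### 2.1 Zeroth-Order Estimators and Restricted Queries

Berahas et al. (2022) compare the sampling radii required by standard gradient estimators. Kozak et al. (2023) study random orthogonal directions, and Shamir (2017) uses concentration on the sphere to analyze symmetric differences. Theorem 1 combines these known ideas with SPIDER (Fang et al., 2018). We include it to locate the transition.

Our second algorithm uses the one-point identity of Flaxman et al. (2005), conditional gradient sliding (Lan and Zhou, 2016), and the median of means (Nemirovski and Yudin, 1983). Its new part is the reuse of components. Willmott et al. (2021) design universal attacks that query each image once or twice. Jin et al. (2018) study a different limit on resolution, in which the values are adversarially perturbed.

### 2.2 Lower Bounds for Nonconvex Optimization

Chains of hidden directions underlie the first-order bounds of Carmon et al. (2020) and Arjevani et al. (2023). Buzaglo and Kornowski (2026) give a stochastic first-order bound for the Frank-Wolfe gap.

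For function values, Zhang et al. (2026) and Xia and Yuan (2026) prove $\Omega(d\epsilon^{-4})$ when only the mean function is smooth. The latter also prove $\Omega(d\epsilon^{-2})$ without noise. Peng et al. (2026) study the cost of determinism under a curvature trace bound. These models allow arbitrarily close queries. A quadratic dependence on $d$ is known to be necessary for strongly convex problems with independently noisy values (Shamir, 2013).

Our construction shares several devices with this work. Xia and Yuan attach a direction-estimation task to each link of a chain, nest chains, and simulate the oracle from a prefix. Zhang et al. use localized rooms and a Gaussian posterior bound. We need two further properties: every component must be smooth, and all information about a long subproblem must be confined to a ball of diameter less than $r$. We know of no earlier minimax bounds for stationarity under a spacing constraint.

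## 3. Preliminaries

### 3.1 Zeroth-Order Gradient Estimators

Let $f_{i,\rho}(x)$ and $f_\rho(x)$ be the averages of $f_i$ and $f$ over the ball of radius $\rho$ about $x$. The *rotated coordinate estimator* is

$$\hat\nabla_\rho f_i(x)=\sum_{j=1}^d\frac{f_i(x+\rho q_j)-f_i(x-\rho q_j)}{2\rho}\,q_j,\tag{2}$$

where $(q_j)$ is a uniformly random orthonormal basis, drawn afresh for each call.

For $0<\beta<\rho/2$ and a fresh uniform unit vector $u$, the *interpolation residual* is

$$Y_i(x,u)=f_i(x+\beta u)-\frac{\rho+\beta}{2\rho}f_i(x+\rho u)-\frac{\rho-\beta}{2\rho}f_i(x-\rho u).\tag{3}$$

We call the query at $x+\beta u$ *fine*. All other queries in (2) and (3) are *coarse*.

### 3.2 Frank-Wolfe Gap and Assumptions

Stationarity is measured by $\mathcal G(x)=\max_{w\in\mathcal X}\langle\nabla f(x),x-w\rangle$.

**Assumption 1.** Every $\nabla f_i$ is $1$-Lipschitz on $\mathbb R^d$.

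**Assumption 2.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le1$.

**Assumption 3.** The diameter of $\mathcal X$ is at most $1$.

**Assumption 4.** $\max_{\mathcal X}f-\min_{\mathcal X}f\le1$.

These are the conditions that Huang et al. use with their coordinate estimator, with unit constants. We require smoothness outside $\mathcal X$ because their queries and ours may leave the set. For smoothness $L$ and diameter $D$, rescaling replaces $r$ by $r/D$ and $\epsilon$ by $\epsilon/(LD^2)$.

A method adaptively chooses pairs $(i,x)$, with $x\in\mathbb R^d$, and receives the exact value $f_i(x)$. It may store all answers. It is **$r$-spaced** if any two of its queries with the same index are at distance at least $r$. It **reaches accuracy $\epsilon$** if, on every instance satisfying Assumptions 1–4, it returns $\hat x\in\mathcal X$ with $\mathcal G(\hat x)\le\epsilon$ with probability at least $2/3$.

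Throughout, $\kappa=r/\epsilon$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4. Spaced Zeroth-Order Frank-Wolfe Algorithms

Both algorithms obey a *safety rule*. If a coarse query would lie within $\rho/2$ of an earlier query point of any component, the algorithm stops and returns its initial point.

### 4.1 Rot-SZOFW Algorithm

The first method is Acc-SZOFW with estimator (2) and without momentum.

> **Algorithm 1 (Rot-SZOFW).** Input: $z_0\in\mathcal X$ and $T$. Set $\eta=\rho=T^{-1/2}$ and $q=\lceil\sqrt{\min\{n,T\}}\rceil$.
>
> For $t=0,\dots,T-1$:
> 1. If $q$ divides $t$, let $v_t$ be the average of $\hat\nabla_\rho f_i(z_t)$. Use all indices if $n\le T$, and $T$ independent uniform indices otherwise.
> 2. If not, let $v_t$ be $v_{t-1}$ plus the average of $\hat\nabla_\rho f_i(z_t)-\hat\nabla_\rho f_i(z_{t-1})$ over $q$ independent uniform indices.
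> 3. Take $w_t\in\arg\min_{w\in\mathcal X}\langle v_t,w\rangle$ and $z_{t+1}=z_t+\eta(w_t-z_t)$.
>
> Output a uniformly random one of $z_0,\dots,z_{T-1}$.

### 4.2 Cyc-SZOFW Algorithm

When $r\gg\epsilon$, the smoothing bias of (2) is too large. We correct it with residuals, each of which spends the one fine query that a component allows near the current point. The components are divided into pools, which are used cyclically.

> **Algorithm 2 (Cyc-SZOFW).** Input: $x_0\in\mathcal X$. With a large constant $C_1$, set
> $$\delta=\epsilon/8,\quad\beta=\delta/4,\quad\rho=8r,\quad b=\lceil C_1d^2\kappa^4\rceil,\quad P=\lceil4r^2/\delta^2\rceil+2.$$
> Draw disjoint index sets $S_0,\dots,S_{P-1}$ of size $b$ uniformly at random.
>
> For $t=0,\dots,\lceil\delta^{-2}\rceil-1$:
> 1. Form $J=\lceil C_1\log(1/\epsilon)\rceil$ averages of $\hat\nabla_\rho f_i(x_t)$, each over $\lceil C_1\epsilon^{-2}\rceil$ independent uniform indices. Let $g_t$ be one that is within $\delta/6$ of more than half of them (any one if none is).
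> 2. For each $i\in S_{t\bmod P}$, draw $u_i$ and compute $Y_i=Y_i(x_t,u_i)$. If the fine query would violate $r$-spacing, skip it and set $Y_i=0$.
> 3. Set $v_t=g_t+\frac d{\beta b}\sum_iY_iu_i$.
> 4. Run Frank-Wolfe on $m_t(y)=\langle v_t,y-x_t\rangle+\|y-x_t\|^2$ to find $x_{t+1}\in\mathcal X$ with
> $$\langle\nabla m_t(x_{t+1}),x_{t+1}-w\rangle\le\delta^2\quad\text{for all }w\in\mathcal X.\tag{4}$$
> 5. If $\|x_{t+1}-x_t\|<2\delta$, stop.
>
> Output the last iterate.

Step 4 uses no function values and $O(\delta^{-2})$ linear minimizations (Jaggi, 2013, Theorem 2).

## 5. Convergence Analysis

Assumptions 1–4 are in force in this section, and $\epsilon\le1/2$. The proofs are in Appendix A.

### 5.1 Convergence Properties of Rot-SZOFW

**Lemma 1.** For $d\ge2$, estimator (2) has mean $\nabla f_{i,\rho}(x)$, and

$$\|\nabla f_{i,\rho}(x)-\nabla f_i(x)\|\le\rho,\qquad\mathbb E\|\hat\nabla_\rho f_i(x)-\nabla f_i(x)\|^2\le2\rho^2.$$

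**Theorem 1.** Let $d\ge C\log(1/\epsilon)$ and $T=\lceil(36/\epsilon)^2\rceil$. Algorithm 1 is $(\epsilon/74)$-spaced and reaches accuracy $\epsilon$ with $O(d\min\{\sqrt n,\epsilon^{-1}\}\epsilon^{-2})$ queries.

**Remark 1.** In a fixed basis, the squared error in Lemma 1 can have order $d\rho^2$. This is the source of the factor $d^{-1/2}$ in the original smoothing parameter.

### 5.2 Convergence Properties of Cyc-SZOFW

The next lemma shows that the iterates cannot return to a place they visited long ago. A pool is therefore usable again after $O(\kappa^2)$ steps.

**Lemma 2.** Suppose that (4) and $\|v_j-\nabla f(x_j)\|\le\delta$ hold at all steps $j<t$.

(i) If $\|x_t-x_{t-1}\|<2\delta$, then $\mathcal G(x_t)\le8\delta$.

(ii) If all $t$ steps have length at least $2\delta$, then $t\le1/(3\delta^2)$ and

$$\|x_t-x_j\|^2\ge(t-j-2)\delta^2\quad\text{for all }j<t.$$

**Theorem 2.** Let $\epsilon\le r\le1$, $d\ge C\log(1/\epsilon)$ and $n\ge Cd^2\kappa^6$. Algorithm 2 is $r$-spaced and reaches accuracy $\epsilon$ with

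$$O\big(d^2\kappa^4\epsilon^{-2}+d\epsilon^{-4}\log(1/\epsilon)\big)$$

queries and $O(\epsilon^{-4})$ linear minimizations.

**Remark 2.** The first term dominates when $d\ge\epsilon^{-2}\log(1/\epsilon)$. A new pool at every step would require order $d^2\kappa^4\epsilon^{-2}$ components, so cyclic reuse saves a factor $r^{-2}$.

## 6. Lower Bounds

In this section, $\mathcal X$ is the Euclidean ball of diameter $1$. The methods need not be projection-free.

### 6.1 Randomized Methods

**Theorem 3.** Let $r\le1$ and $\kappa\ge C$.

(a) If $d\ge C\kappa^2\log\kappa$ and $n\le cd^2\kappa^6$, no $r$-spaced method reaches accuracy $\epsilon$, whatever its number of queries.

(b) If $d\ge C\epsilon^{-2}\log(1/\epsilon)$, then for every $n$, an $r$-spaced method that reaches accuracy $\epsilon$ makes at least $cd^2\kappa^4\epsilon^{-2}$ queries in the worst case.

**Remark 3.** The exponents arise as follows. In a ball of diameter less than $r$, each component can be read once and can carry a private offset of size $r^2$. Learning a direction that affects the value by $\epsilon^2$ then consumes $d^2\kappa^4$ components. The ball can hold $\kappa^2$ such directions, to be learned in order. The whole domain can hold a sequence of $r^{-2}$ such balls.

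**Corollary 1.** Let $r\le1$, $d\ge C\log(2/r)$ and $n\le d^4$. The best accuracy that $r$-spaced methods can reach on the ball is

$$\Theta\big(r\min\{1,(d^2/n)^{1/6}\}\big).$$

**Remark 4.** Theorems 1, 2 and 3(b) also hold for the stochastic problem, with $n=\infty$ and spacing imposed on each drawn sample. The algorithms use independent samples in place of indices. In the lower bound, the empirical averages of Appendix A.5 become expectations.

### 6.2 Deterministic Methods

**Theorem 4.** Let $N\ge2$ and $\log N\le cd$. For every $n$ and every deterministic $r$-spaced method with at most $N$ queries, some instance satisfying Assumptions 1–4 has

$$\mathcal G(\hat x)\ge c\min\{1,\,r\sqrt{d/\log N}\}.$$

**Remark 5.** Spacing $r=c\epsilon/\sqrt d$ is attainable deterministically. Apply coordinate differences of width $r$ at the point of $r\mathbb Z^d$ nearest to the iterate, and store repeated values. The gradient error is at most $r\sqrt d$, so Frank-Wolfe needs $O(dn\epsilon^{-2})$ queries. By Theorem 4, additional components do not help a deterministic method with polynomially many queries, apart from a factor $O(\sqrt{\log d})$.

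## 7. Conclusions

We determined, up to constants, the largest query spacing for problem (1) on high-dimensional Euclidean balls. We also determined the query complexity once the spacing exceeds a constant multiple of the accuracy. The lower bounds use the geometry of the ball, and we do not claim them for the $\ell_\infty$ or $\ell_1$ constraints in the experiments of Huang et al. Those sets, and dimensions below the conditions of Theorem 3, remain open.

## A. Supplementary Materials

We use three standard facts about a uniform unit vector $u\in\mathbb R^d$.

- **(F1)** $\mathbb P(\langle u,e\rangle\ge t)\le\exp(-dt^2/2)$ for a unit vector $e$ and $t\ge0$.
- **(F2)** $\operatorname{Var}g(u)\le\mathbb E\|\nabla g(u)\|^2/(d-1)$, the Poincaré inequality.
- **(F3)** $\nabla f_{i,\rho}(x)=\frac d\rho\mathbb E[f_i(x+\rho u)u]$.

We also use the sub-Gaussian Hoeffding inequality and volumetric bounds for nets (Vershynin, 2018). In particular, there is a set of at most $5^d$ unit vectors $e$ such that $\|v\|\le2\max_e\langle v,e\rangle$ for every $v$. For bounded variables, Hoeffding's inequality remains valid under sampling without replacement (Hoeffding, 1963).

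**Lemma 3.** Under the hypotheses of Theorem 1 or 2, the safety rule is triggered with probability at most $1/12$.

*Proof.* The points within one call of (2) or (3) are more than $\rho/2$ apart. Given the earlier calls, each coarse point has the form $x+\rho u$ with $u$ uniform. If it is within $\rho/2$ of a fixed point $a$, then $a\ne x$ and $\langle u,(a-x)/\|a-x\|\rangle\ge\sqrt3/2$. By (F1), this has probability at most $e^{-3d/8}$. There are $N\le Cd^2\epsilon^{-6}$ queries, and $N^2e^{-3d/8}\le1/12$ under the dimension condition. ∎

### A.1 Analysis of Rot-SZOFW

*Proof of Lemma 1.* The mean is given by (F3), and the bias bound follows by averaging Assumption 1 over the ball. Put

$$g(u)=\frac{f_i(x+\rho u)-f_i(x-\rho u)}{2\rho}-\langle\nabla f_i(x),u\rangle.$$

This function is odd, and $\|\nabla g\|\le\rho$ on the sphere. Hence $\mathbb Eg(u)^2\le\rho^2/(d-1)$ by (F2). The squared error of (2) equals $\sum_jg(q_j)^2$. ∎

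*Proof of Theorem 1.* The safety rule gives spacing $\rho/2\ge\epsilon/74$. Consider the run without this rule.

Step 1 is unbiased for $\nabla f_\rho(z_t)$, with variance at most $3/T$ by Lemma 1 and Assumption 2. Each use of Step 2 adds a martingale difference of variance at most $(\eta^2+4\rho^2)/q$ to the error. Thus $\mathbb E\|v_t-\nabla f_\rho(z_t)\|^2\le8/T$, and $\mathbb E\|v_t-\nabla f(z_t)\|\le4/\sqrt T$.

Smoothness and the choice of $w_t$ give

$$f(z_{t+1})\le f(z_t)-\eta\mathcal G(z_t)+\eta\|v_t-\nabla f(z_t)\|+\eta^2/2.$$

Summing shows that the expected gap of the output is at most $6/\sqrt T\le\epsilon/6$. Markov's inequality and Lemma 3 give the success probability. The number of queries is at most $2d(\min\{n,T\}\lceil T/q\rceil+2qT)=O(dqT)$. ∎

### A.2 Analysis of Cyc-SZOFW

*Proof of Lemma 2.* Let $s=\|x_{j+1}-x_j\|$. We have $\|\nabla f(x_{j+1})-\nabla m_j(x_{j+1})\|\le\delta+3s$. By (4), $\mathcal G(x_{j+1})\le\delta^2+\delta+3s$, which proves (i).

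Smoothness gives

$$f(x_{j+1})\le f(x_j)+\langle v_j,x_{j+1}-x_j\rangle+\delta s+s^2/2.\tag{5}$$

Taking $w=x_j$ in (4) bounds the inner product by $\delta^2-2s^2$. Each step with $s\ge2\delta$ therefore decreases $f$ by at least $3\delta^2$, and Assumption 4 bounds $t$.

The right side of (5) is also at most $f(x_j)+m_j(x_{j+1})+\delta^2/2$. For $y\in\mathcal X$, convexity and (4) give $m_j(x_{j+1})\le m_j(y)+\delta^2$. Smoothness gives $f(x_j)+m_j(y)\le f(y)+2\|y-x_j\|^2+\delta^2/2$. With $y=x_t$, we obtain

$$3\delta^2(t-j-1)\le f(x_{j+1})-f(x_t)\le2\|x_t-x_j\|^2+2\delta^2,$$

which implies (ii). ∎

*Proof of Theorem 2.* The pools exist because $Pb=O(d^2\kappa^6)$. The safety rule and Step 2 enforce the spacing. The operation counts follow from the parameters.

Put $D_i=\nabla f_{i,\beta}-\nabla f_{i,\rho}$. This map is $2$-Lipschitz and has norm at most $2\rho$. By (F3) and the error bound for linear interpolation,

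$$\tfrac d\beta\,\mathbb E[Y_i(x,u)u]=D_i(x),\qquad|Y_i(x,u)|\le\rho^2/2.\tag{6}$$

For large $C_1$, each of the following three events fails with probability at most $1/12$.

*Event 1: every $g_t$ is within $\delta/4$ of $\nabla f_\rho(x_t)$.* One call with a random index has variance at most $1+2\rho^2\le129$. Each average is thus within $\delta/12$ of its mean with probability at least $3/4$. Except with probability $e^{-J/8}$, more than half of the averages are, and then $g_t$ is within $\delta/4$. Take a union bound over $t$.

*Event 2: for every pool $S$ and every $x\in\mathcal X$, the average of $D_i(x)$ over $S$ is within $\delta/8$ of its average over all indices.* For a fixed pool, point and unit direction, a deviation of $\delta/32$ has probability at most $2e^{-cb/\kappa^2}\le2e^{-cC_1d^2}$. Take a union bound over the pools, the $5^d$ directions, and a $(\delta/64)$-net of $\mathcal X$ of size $(C/\epsilon)^d$. The Lipschitz bound extends the estimate to $\mathcal X$.

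*Event 3: at every step, $\frac d{\beta b}\sum_iY_i(x_t,u_i)u_i$, with no terms skipped, is within $\delta/8$ of its conditional mean.* By (6) and (F1), the projection of $\frac d\beta Y_iu_i$ on a unit vector has sub-Gaussian norm at most $C\sqrt d\,\kappa^2\delta$. A deviation of $\delta/16$ of the average thus has probability at most $2e^{-cb/(d\kappa^4)}\le2e^{-cC_1d}$. Take a union bound over the directions and steps.

Assume that all three events hold and that the safety rule is not triggered. We show by induction that $\|v_t-\nabla f(x_t)\|\le\delta$.

An earlier fine query to a component in the current pool was made at a step $j\le t-P$. Lemma 2 gives $\|x_t-x_j\|\ge2r$, so it is at distance at least $2r-2\beta\ge r$ from the new fine query. A skip can therefore be caused only by a coarse query within $2r$ of $x_t$. All coarse queries, over all components, are more than $4r$ apart, so at most one term is skipped.

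By (6), the skipped term changes $v_t$ by at most $d\rho^2/(2\beta b)\le\delta/4$. Adding the three errors above and the bias $\beta=\delta/4$ completes the induction. By Lemma 2, the algorithm stops in Step 5 with gap at most $8\delta=\epsilon$. ∎

### A.3 Puzzles and Chains

Fix a smooth radial function $\chi$ that is nonincreasing in the radius, equals $1$ on the unit ball, vanishes outside radius $2$, and has $\|\nabla\chi\|\le2$. Its Hessian is bounded independently of the dimension. All derivative bounds below are in operator norm.

A *pair* consists of smooth functions $h:\mathbb R^k\to\mathbb R$ and $\tau:\mathbb R^k\to[0,1]$. For $B\ge1$ and $0<\gamma\le1$, it is a **$(B,\gamma)$-puzzle** if:

- **(P1)** $|h(0)|$ and the first two derivatives of $h$ and $\tau$ are bounded by $B$.
- **(P2)** $\|y-\nabla h(y)-A\nabla\tau(y)\|\ge\gamma$ whenever $\tau(y)<1$ and $A\ge0$.

The objective of the puzzle is $\frac12\|y\|^2-h(y)$, and $\tau$ tests whether it has been solved.

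**The chain.** Given $B$, put $K=50B$. Let $\nu$ be the convolution of

$$\nu_0(s)=\begin{cases}s,&s\le2,\\4-s,&2\le s\le3K,\\s-(6K-4),&s\ge3K\end{cases}$$

with a fixed smooth even probability density supported in $[-1,1]$. Then $|\nu'|\le1$, $|\nu''|\le C$, and

$$\nu(s)<-2K\quad\text{if }|s-3K|\le1.\tag{7}$$

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(s)=s-\nu(s)$. It vanishes for $s\le1$. Moreover, $0\le\Phi''\le2$, and $\Phi'=6K-4$ for $s\ge3K+1$.

Fix a smooth $\pi:\mathbb R\to[0,24]$ with $0\le\pi'\le3$, such that $\pi'=3$ on $[-1,5]$ and $\pi'=0$ outside $[-2,6]$. Checking $s\le-1$, $-1\le s\le5$ and $5\le s\le3K$ separately gives

$$\nu(s)-\pi'(s)\le-1\quad\text{for }s\le3K.\tag{8}$$

Finally, fix a smooth nondecreasing $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

Take pairs $(h_t,\tau_t)_{t\le T}$ on $\mathbb R^k$ and orthonormal vectors $u_1,\dots,u_T\in\mathbb R^m$. For $z=(x,y)\in\mathbb R^m\times\mathbb R^k$, write $s_t=\langle u_t,x\rangle$, and identify $u_t$ with $(u_t,0)$. Index $t$ is *on* if $s_t>3K$. Let $t(z)$ be the first index that is not on, or $T+1$ if there is none. Define

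$$W(z)=z-\sum_t\Phi'(s_t)u_t,\qquad\Lambda_t(z)=h_t(y)+\pi(s_t)\tau_t(y),\qquad\Lambda_{T+1}=0,$$

$$H(z)=\sum_t\Phi(s_t)+\chi\big(W(z)/K\big)\Lambda_{t(z)}(z),\qquad\Theta(z)=\theta\Big(\frac2T\sum_t\theta(s_t-3K)-1\Big).\tag{9}$$

The *chained pair* is $h(z)=H(\sqrt Tz)/T$ and $\tau(z)=\Theta(\sqrt Tz)$.

The $u_t$-component of $W$ is $\nu(s_t)$. By (7), the cutoff in (9) vanishes near every discontinuity of $t(z)$, so $H$ is smooth.

**Lemma 4.** Suppose that each $(h_t,\tau_t)$ satisfies (P1) and (P2), with parameters $(B,\gamma)$, for $\|y\|\le2K$. Then the chained pair is a $(B',\gamma/\sqrt T)$-puzzle, where $B'$ depends only on $B$.

*Proof.* We have $\|DW\|\le1$ and $\|D^2W\|\le C$, since $W$ acts coordinatewise in an orthonormal basis. On $\Omega=\{\|W\|\le2K\}$ we have $\|y\|\le2K$. Hence, on $\Omega$,

$$|\Lambda_t|\le B(1+2K)+24,\qquad\|\nabla\Lambda_t\|\le28B,\qquad\|\nabla^2\Lambda_t\|\le CB.$$

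The second term of $H$ therefore has gradient at most $33B$ and Hessian bounded in terms of $B$. The first term has gradient at most $6K\sqrt T$ and Hessian at most $2$. Also $|H(0)|\le B+24$, $\|\nabla\Theta\|\le C/\sqrt T$ and $\|\nabla^2\Theta\|\le C/T$. Rescaling proves (P1).

For (P2), it suffices to show that $V=z-\nabla H(z)-A\nabla\Theta(z)$ has norm at least $\gamma$ when $\Theta(z)<1$ and $A\ge0$. The vector $\nabla\Theta$ is a nonnegative combination of those $u_t$ with $s_t\in[3K,3K+1]$. By (7), it vanishes on $\Omega$, and $\langle W,\nabla\Theta\rangle\le0$ everywhere. There are three cases.

- If $\|W\|>2K$, then $V=W-A\nabla\Theta$, so $\|V\|\ge\|W\|\ge1$.
- If $K\le\|W\|\le2K$, then $\|V\|\ge K-33B\ge1$.
- If $\|W\|<K$, the cutoff equals $1$ near $z$. Also $t=t(z)\le T$, since otherwise (7) would give $\Theta(z)=1$. If $\tau_t(y)<1$, the $y$-component of $V$ is $y-\nabla h_t-\pi(s_t)\nabla\tau_t$, of norm at least $\gamma$. If $\tau_t(y)=1$, the $u_t$-component is $\nu(s_t)-\pi'(s_t)\le-1$ by (8). ∎

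**Rooms.** Let $c_t=(6K-4)\sum_{j<t}u_j$. *Room $t$* is the ball of radius $2K$ about $c_t$. Call $z$ *$t$-regular* if $|s_j|\le1$ for all $j\ge t$ and, in case $z$ lies in room $t$, also $\tau_t(y)=0$. At a $t$-regular point,

$$H(z)=A_t(z)+\lambda_t(z)h_t(y).\tag{10}$$

Here $A_t$ and $\lambda_t$ are determined by $u_1,\dots,u_{t-1}$ and the first $t-1$ pairs. The coefficient $\lambda_t$ lies in $[0,1]$ and vanishes outside room $t$.

To see this, put $W_t=z-\sum_{j<t}\Phi'(s_j)u_j$. At a $t$-regular point, $W=W_t$, $t(z)\le t$, and $\Phi(s_j)=0$ for $j\ge t$. If some index below $t$ is not on, take $\lambda_t=0$ and $A_t=\sum_{j<t}\Phi(s_j)+\chi(W_t/K)\Lambda_{t(z)}$. Otherwise take $A_t=\sum_{j<t}\Phi(s_j)$ and $\lambda_t=\chi(W_t/K)$. In the latter case, $\lambda_t>0$ and (7) force $s_j>3K+1$ for $j<t$. Then $W_t=z-c_t$, so $z$ is in room $t$. These formulas define $A_t$ and $\lambda_t$ at all points.

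### A.4 Information Needed to Solve a Chain

Consider a procedure that adaptively chooses at most $N$ points $y_j$ of norm at most $R$. It observes $h(y_j)+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussians. A random pair is **$(N,p)$-hard at radius $R$ and noise $\sigma$** if every such procedure satisfies $\mathbb P(\exists j:\tau(y_j)>0)\le p$.

**Lemma 5.** Let $w\sim\mathcal N(0,I_k/k)$, $h(y)=\langle w,y\rangle$ and $\tau(y)=\chi(8(y-w))$. Except with probability $e^{-k/2}$, this pair is a $(B_0,1/8)$-puzzle, with $B_0$ absolute. It is $(N,Ne^{-k/2})$-hard at radius $R$ and noise $\sigma$ whenever $N\le(\sigma k/R)^2$.

*Proof.* Property (P1) holds when $\|w\|\le2$, which fails with probability at most $e^{-k/2}$. Property (P2) holds because $-\nabla\tau(y)$ is a nonnegative multiple of $y-w$.

Given the previous observations, $w$ is Gaussian with precision matrix $kI+\sigma^{-2}\sum_jy_jy_j^\top$. Adaptivity does not affect this formula, since each point is determined by the past. The trace is at most $2k^2$, so the determinant is at most $(2k)^k$. The posterior density is therefore at most $(k/\pi)^{k/2}$, where $\pi$ here denotes the usual constant. A ball of radius $1/4$ has volume at most $(\pi e/(8k))^{k/2}$. The next point thus has $\tau>0$ with probability at most $(e/8)^{k/2}\le e^{-k/2}$. ∎

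**Lemma 6.** Let $T$ be even and $m\ge2T$. Let $(u_t)$ be a uniformly random orthonormal system. Let the pairs $(h_t,\tau_t)$ be independent of it and of each other, each $(N,p)$-hard at radius $2K$ and noise $\sigma$.

A procedure chooses at most $NT/2$ points of norm at most $R\sqrt T$, in consecutive stages of $N$ points. At the start of stage $t$, it is told $u_j$ and $(h_j,\tau_j)$ for $j<t$. For each point of stage $t$ that lies in room $t$, it observes $h_t(y)+\sigma\xi$ with fresh noise. Then, except with probability

$$Tp+NT^2\exp\big(-m/(4R^2T)\big),$$

every point of every stage $t$ is $t$-regular. In that case $\Theta=0$ at all the points.

*Proof.* Given $u_1,\dots,u_{t-1}$, the points of stage $t$ are independent of the remaining directions. Each remaining direction is uniform on the unit sphere of a subspace of dimension at least $m/2$. By (F1), each event $|s_j|>1$ has probability at most $2\exp(-m/(4R^2T))$.

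The information available at the start of stage $t$ is independent of pair $t$. By hardness, some point of that stage in room $t$ has $\tau_t>0$ with probability at most $p$. A union bound proves the first claim. At a $t$-regular point with $t\le T/2$, fewer than $T/2$ indices are on, so $\Theta=0$. ∎

A **maze of length $T$** on $\mathbb R^{d'}$ is the chain of $T$ independent pairs from Lemma 5. We use uniformly random directions, $B=B_0$, $m=\lceil d'/2\rceil$ and $k=\lfloor d'/2\rfloor$.

**Lemma 7.** Fix $R,\sigma\ge1$, on which $c$ and $C$ may depend in this lemma. Let $T$ be even, $d'\ge CT$, and $p=Cd'^{\,6}e^{-cd'/T}$. Except with probability $p$, the maze is a $(B_1,1/(8\sqrt T))$-puzzle, with $B_1$ absolute. It is $(N_1,p)$-hard at radius $R$ and noise $\sigma$, for an integer $N_1\asymp d'^{\,2}T^3$.

*Proof.* The first claim follows from Lemmas 4 and 5. For the second, put $N=\lfloor(T\sigma k/(100B_0))^2\rfloor$ and $N_1=NT/2$. By Lemma 5, Lemma 6 applies with noise $T\sigma$.

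We simulate a given procedure for the maze within the experiment of Lemma 6. In stage $t$, multiply its query by $\sqrt T$ to obtain $z$, and answer

$$\frac{A_t(z)+\lambda_t(z)\big(h_t(y)+T\sigma\xi\big)}T+\sigma\sqrt{1-\lambda_t(z)^2}\;\xi',$$

where $\xi'$ is a fresh standard Gaussian. No observation is needed outside room $t$. By (10), at a regular point this answer has the same conditional law as the true one. The real and simulated runs can therefore be coupled until the first irregular point. Lemma 6 bounds the probability of finding $\tau>0$ by $TNe^{-k/2}+NT^2e^{-m/(4R^2T)}\le p$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Bounded components that act as Gaussian noise.** Put $B=B_1+1$ and $K=50B$. Given a maze $(h,\tau)$ of length $T$, write $E(y)=\frac12\|y\|^2-h(y)$. For independent standard Gaussians $\xi_i$ and a constant $M\ge1$, define

$$h_i(y)=\tfrac12\|y\|^2-\sqrt e\,M\sin\big(\xi_i+E(y)/M\big).\tag{11}$$

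The value $h_i(y)$ is a known function of $y$ and $h(y)-M\xi_i$. Thus *one* evaluation of each $h_i$ can be simulated by one observation of $h$ with noise $M$.

The average of (11) over $i$ is $\bar h=\frac12\|y\|^2-\psi(E)$, where

$$\psi(v)=M\big(\alpha\sin(v/M)+\alpha'\cos(v/M)\big),\qquad\alpha=\frac{\sqrt e}n\sum_i\cos\xi_i,\quad\alpha'=\frac{\sqrt e}n\sum_i\sin\xi_i.$$

Call the draw *good* if the maze is a puzzle as in Lemma 7 and $|\alpha-1|,|\alpha'|\le M^{-2}$. For a good draw, $E$ and its first two derivatives are bounded by absolute constants on $\|y\|\le2K$. On bounded intervals, $\psi$ tends to the identity in $C^2$ as $M\to\infty$, uniformly over good draws.

Fix $M$ so large that, on $\|y\|\le2K$, we have $\psi'(E)\ge1/2$, and $\bar h-h$ and its first two derivatives are at most $1$. Since $y-\nabla\bar h=\psi'(E)(y-\nabla h)$,

$$(\bar h,\tau)\text{ satisfies (P1) and (P2) on }\|y\|\le2K,\text{ with parameters }\big(B,\,1/(16\sqrt T)\big).\tag{12}$$

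Each $h_i$ also has its value and first two derivatives bounded by an absolute constant on this ball. As $\mathbb E\alpha=1$ and $\mathbb E\alpha'=0$, Hoeffding's inequality shows that the draw is good except with probability $p+4e^{-cn}$. We apply Lemma 7 with $R=2K$ and $\sigma=M$.

**From gradients to gaps.** Suppose that $F(z)=\frac12\|z\|^2-g(z)$ and $\|\nabla g(z)\|\le G$. Since $z=\nabla F+\nabla g$, the Frank-Wolfe gap of $F$ over the centered ball of radius $R_0$ satisfies

$$R_0\|\nabla F(z)\|+\langle\nabla F(z),z\rangle\ge(R_0-G)\|\nabla F(z)\|.\tag{13}$$

We center $\mathcal X$ at the origin. We may assume that a method respects its spacing and budget on every sequence of answers, by stopping it before a violation.

*Proof of Theorem 3(a).* Take one maze on $\mathbb R^d$. With $\ell=r/(5K)$, put

$$F_i(y)=\tfrac12\|y\|^2-\chi(y/K)h_i(y),\qquad f_i(x)=a\ell^2F_i(x/\ell).$$

For a small absolute $a>0$, every good draw satisfies Assumptions 1–4.

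For a good draw, $\chi(y/K)\bar h(y)$ is $6B$-Lipschitz. The average $F$ thus has $\|\nabla F\|\ge1$ on $\|y\|\ge K$. By (12), it has $\|\nabla F\|\ge1/(16\sqrt T)$ unless $\|y\|<K$ and $\tau(y)=1$. By (13), $\mathcal G(x)\ge\frac{a\ell}4\|\nabla F(x/\ell)\|$.

Let $T$ be the largest even integer with $a\ell/(64\sqrt T)>\epsilon$. Then $T\asymp\kappa^2$, because $\kappa\ge C$. For a good draw, a successful output must have $\|\hat x/\ell\|<K$ and $\tau(\hat x/\ell)=1$. The hypotheses give $p\le1/20$ and $n\le N_1/2$.

We may further assume $n>N_1/4$. Indeed, a method for $n$ components gives one for any multiple of $n$, by averaging the components in equal groups. This preserves the assumptions and the spacing. The draw is then good with probability at least $0.9$.

A query with $\|x\|\ge2K\ell$ has a known answer. The remaining ball has diameter $4r/5$, so it contains at most one query for each component. The whole run can thus be simulated with $n$ noisy observations of the maze. Count the rescaled output as one further point if its norm is below $K$. By Lemma 7, the draw is good and the method succeeds with probability at most $p$. A method that reaches accuracy $\epsilon$ would make this probability at least $0.6$. ∎

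*Proof of Theorem 3(b).* By part (a), we may assume $n\ge cd^2\kappa^6$. Let $U$ be the smallest even integer above $(K/r)^2$. Take $U$ independent mazes $(h_t,\tau_t)$ of length $T$ on $\mathbb R^{\lfloor d/2\rfloor}$. Define $h_{i,t}$ by (11), with independent variables $\xi_{i,t}$.

For each $i$, chain the pairs $(h_{i,t},\tau_t)_{t\le U}$, using the constant $K$ and the same random directions in $\mathbb R^{\lceil d/2\rceil}$. Call the result $(g_i,\tau^*)$. The test $\tau^*$ does not depend on $i$.

Formula (9) is affine in the functions $h_t$, so the average $\bar g$ is the chain of the pairs $(\bar h_t,\tau_t)$. Suppose all $U$ draws are good. By (12) and Lemma 4, $(\bar g,\tau^*)$ is a $(B_2,1/(16\sqrt{TU}))$-puzzle with $B_2$ absolute. The derivative calculation in that lemma also bounds $|g_i(0)|$ and the first two derivatives of each $g_i$ by absolute constants. Put

$$F_i(z)=\tfrac12\|z\|^2-\chi\big(z/(2B_2)\big)g_i(z),\qquad f_i(x)=aF_i(4B_2x).$$

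For a small absolute $a$, Assumptions 1–4 hold. The set $\mathcal X$ corresponds to $\|z\|\le2B_2$, where the cutoff equals $1$. By (13), $\mathcal G(x)\ge a/(16\sqrt{TU})$ whenever $\tau^*(4B_2x)<1$. Let $T$ be the largest even integer for which this bound exceeds $\epsilon$. Then $U\asymp r^{-2}$ and $T\asymp\kappa^2$.

Suppose that a method makes fewer than $N_1U/2$ queries. Queries with $\|x\|\ge1$ have known answers and can be ignored. Map the others, and the output, to $4B_2\sqrt U\,x$. We simulate the run in the experiment of Lemma 6, with chain length $U$, stages of $N_1$ points, and noise $M$.

In stage $t$, answer a query to component $i$ by (10), with $h_{i,j}$ in place of $h_j$ for all $j$. In the original coordinates, room $t$ has diameter $K/(B_2\sqrt U)<r$. Each component is therefore queried at most once there, and a fresh observation of $h_t$ supplies the value of $h_{i,t}$. At the end of the stage, $h_t$ is revealed. The simulator then recovers the variables $\xi_{i,t}$ that it has used and draws the others, so it knows every $h_{i,t}$ in later stages.

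The real and simulated runs agree until the first irregular point. By Lemmas 6 and 7, the output has $\tau^*>0$ with probability at most

$$Up+N_1U^2e^{-cd/U}\le Cd^{\,C}e^{-cd\epsilon^2}\le0.1.$$

Here we used $T,U\le C\epsilon^{-2}$ and the dimension condition. All draws are good with probability at least $1-U(p+4e^{-cn})\ge0.9$. As in part (a), the method cannot reach accuracy $\epsilon$. Finally, $N_1U\asymp d^2\kappa^6r^{-2}=d^2\kappa^4\epsilon^{-2}$. ∎

*Proof of Corollary 1.* Put $\kappa_0=\max\{1,(n/d^2)^{1/6}\}\le d^{1/3}$. Theorem 3(a), with $\kappa$ a large constant multiple of $\kappa_0$, gives the lower bound. If $\kappa_0$ exceeds a large constant, Theorem 2 with $\kappa=c\kappa_0$ gives the upper bound. Otherwise, use Theorem 1 with $\epsilon=74r$ when $74r\le1/2$. For larger $r$, use the bound $\mathcal G\le3/2$, which follows from Assumptions 1, 3 and 4. ∎

### A.6 Proof of Theorem 4

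We use the regularization theorem of Lasry and Lions (1986) in the following form. For every bounded $r$-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$, there is an $r$-Lipschitz $\psi$ with $|\psi-\varphi|\le r^2$ whose gradient is Lipschitz with an absolute constant.

Answer every query with $0$. Let $S_i$ be the set of points at which component $i$ is queried, let $S=\bigcup_iS_i$, and let $\hat x$ be the output. Put $\alpha=\sqrt{6\log N/d}$, which is at most $1/22$ by hypothesis. By (F1) and a union bound, there is a unit vector $v$ with

$$|\langle v,y-y'\rangle|\le\alpha\|y-y'\|\quad\text{for all }y,y'\in S.$$

Decreasing $r$ if necessary, assume that $g=r/\alpha\le1$. The function $l(y)=g\langle v,y\rangle$ is $r$-Lipschitz *on $S$*. Extend its restriction to a bounded $r$-Lipschitz function on $\mathbb R^d$, and regularize the extension to obtain $\psi$. Define

$$\psi_i(x)=\psi(x)+\sum_{y\in S_i}\big(l(y)-\psi(y)\big)\,\chi\big(5(x-y)/r\big).$$

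The bumps have disjoint supports because $S_i$ is $r$-spaced, and their heights are at most $r^2$. Thus $\psi_i=l$ on $S_i$, $\|\nabla\psi_i\|\le11r$, and $\nabla\psi_i$ is $C$-Lipschitz.

For a small absolute $a$, the instance $f_i=a(l-\psi_i)$ and its negative both satisfy Assumptions 1–4. Both agree with every answer, so both produce $\hat x$. On the ball of diameter $1$, their two gaps at $\hat x$ add up to

$$\|\nabla f(\hat x)\|\ge a(g-11r)\ge ag/2.$$

One of the gaps is therefore at least $ag/4$. In terms of the original spacing, $g=\min\{1,r/\alpha\}$, which proves the theorem. ∎
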